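# Dither design for finite-time Newton seeking control

Claude

*Autonomous unpublished manuscript*

**Summary.** In the finite-time Newton seeking controller of Guay and Benosman, the dither passes through the fractional-power nonlinearity that is meant to produce finite-time convergence. This paper asks which dithers preserve that property after averaging. Sinusoids do not. For rotation-invariant dithers with a mild regularity property, two integral conditions are necessary and sufficient: the dither must linger near zero, but not for too long. The $j$th power of a sine qualifies exactly when $j\alpha_1>1$, where $\alpha_1$ is the singular exponent of the controller. Under the two conditions, the averaged decision variables settle globally in fixed time, for all gains. For quadratic costs, the settling time can be prescribed independently of the Hessian.

## 1 Introduction

A real-time optimizer that works to a schedule needs a convergence time that stays bounded as the required accuracy increases. When the derivatives of the cost are available, non-Lipschitz gradient and Newton flows have this property [1–3]. When only values of the cost are measured, extremum seeking control [4] and its Newton variants [5,6] estimate the derivatives with a dither.

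Several designs combine these ideas. Poveda and Krstić [7,8] place linear filters between the dither and the non-Lipschitz term. Their Newton result is local, and the filter speed and dither amplitude are chosen according to the accuracy. Prescribed-time schemes use growing gains and frequencies [9], or delays and periodic gains [10]. The unit-vector schemes of [11] are analyzed through a model in which the averaged gradient estimate is substituted into the nonlinearity.

Guay and Benosman [12], extending [13], pursue a stronger property than [7,8]: the averaged system itself, filters included, should be finite-time stable. They feed the demodulated measurement directly into the non-Lipschitz term. However, a dither inside a nonlinearity smooths it [14,15], while finite-time convergence requires a lack of smoothness. It is therefore natural to ask which dithers, if any, make their averaged system finite-time stable.

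We first show that the sinusoids of [12] do not, contrary to Lemma 2 of that paper. We then characterize the rotation-invariant dithers $M$ that do. With $\langle\cdot\rangle$ denoting the time average, the conditions are

$$\int_0^1\frac{ds}{s\,\langle (s+|M|)^{-\alpha_1}\rangle}<\infty, \tag{C1}$$

$$\big\langle \log(1/|M|)\big\rangle<\infty. \tag{C2}$$

They are sufficient, and (C1) is necessary. We prove that (C2) is necessary under a mild regularity assumption.

The controller equations of [12] are unchanged; only the probing and demodulation signals are replaced. For the decision variables, the result exceeds what was claimed there. The settling time is uniform over all their initial values, no gain has to be large, and the cost need not be quadratic. Positivity of the Hessian estimate is proved rather than assumed. We do require a small dither amplitude and a positive cost, and we make no finite-time claim for the Hessian estimate.

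The analysis shows that the averaged loop is an oscillator whose friction law is set by the dither. Its potential comes from the standard identity between spherical differences and gradients of ball averages [16]; see [17] for related identities with quasi-periodic dithers. Finite-time stability of model-based second-order systems is studied in [18–20], and our use of an energy with a cross term is standard in that setting. That strong friction can prevent finite-time arrival is known for a scalar oscillator [21]. The reduction of the seeking loop to such an oscillator, and the resulting criterion on the dither, appear to be new.

Section 2 collects the tools, and Section 3 states the problem. The design and its analysis occupy Section 4. Examples and conclusions follow in Sections 5 and 6.

## 2 Preliminaries

### 2.1 Finite-time stability

We consider systems with state $(z,\xi)$, where $\xi(0)$ is restricted to a compact set $\mathcal N$. Solutions need not be unique, and all statements refer to every solution.

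**Definition 1.** The point $z=0$ is *finite-time stable* if it is Lyapunov stable, uniformly in $\xi(0)$, and every solution with $|z(0)|$ small enough has $z(t)=0$ for all large $t$. It is *globally fixed-time stable* if, in addition, there is a $T$ such that $z(t)=0$ for all $t\ge T$ and all $z(0)$.

**Definition 2.** For a system depending on a frequency $\omega$, the point $z=0$ is *semi-globally practically fixed-time stable* if there are $T>0$ and $\rho\in\mathcal K_\infty$ with the following property. For all $\Delta,\zeta>0$ and all sufficiently large $\omega$, every solution with $|z(0)|\le\Delta$ is complete and satisfies

$$|z(t)|\le\rho(|z(0)|)+\zeta\quad(t\ge0),\qquad |z(t)|\le\zeta\quad(t\ge T).$$

In this definition only $\omega$ may depend on the accuracy $\zeta$.

### 2.2 Averaging

A *signal* is a bounded, Borel, Riemann integrable function on a torus, evaluated along $\theta(t)=\theta(0)+\omega t\Omega$. The entries of $\Omega$ are rationally independent. Periodic signals correspond to a one-dimensional torus. By Weyl's theorem, time averages converge, uniformly in $\theta(0)$, to the mean $\langle\cdot\rangle$ over the torus.

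We use the following form of the Krasnosel'skii–Krein principle [22].

**Lemma 1.** *Let $f$ be continuous and let $U$ be a signal. Suppose that all solutions of $\dot X=\langle f(X,U)\rangle$ starting in a compact set $\mathcal D$ remain in one bounded set on $[0,T]$. Take solutions of $\dot X=f(X,U)$ starting in $\mathcal D$, with frequencies $\omega_i\to\infty$ and arbitrary initial phases. Then a subsequence is defined on $[0,T]$ and converges uniformly to an averaged solution.*

### 2.3 The nonlinearity

Fix $c_1,c_2>0$, $\alpha_1\in(0,1)$ and $\alpha_2<0$. Write

$$\alpha=\alpha_1,\qquad p=1-\alpha_1\in(0,1),\qquad q=1-\alpha_2>1.$$

Let $\phi_r(u)=|u|^{r-1}u$ and $\gamma(s)=c_1s^{p-1}+c_2s^{q-1}$. The nonlinearity of [12] is

$$\phi(u)=\gamma(|u|)u=\nabla\Phi(u),\qquad \Phi(u)=\frac{c_1|u|^{1+p}}{1+p}+\frac{c_2|u|^{1+q}}{1+q}.$$

The letters $c,C$ denote positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

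**Lemma 2.** *Let $G(u,\delta)=\phi(\delta+u)-\phi(\delta)$, with $u\ne0$. Then*

$$u\cdot G(u,\delta)\asymp|u|\,|G(u,\delta)|\asymp|u|^2\gamma(|u|+|\delta|).$$

*If $|\delta'-\delta|\le\epsilon|\delta|$ and $\epsilon\le1/2$, then*

$$|G(u,\delta')-G(u,\delta)|\le C\epsilon^p\,|u|\,\gamma(|u|+|\delta|).$$

Both lemmas are proved in the Appendix.

## 3 Problem formulation

The cost $h:\mathbb R^n\to\mathbb R$ is unknown, but its values are measured.

**Assumption 1.** The Hessian of $h$ is Lipschitz and satisfies $\mu I\le\nabla^2h\le LI$ for some $\mu,L>0$. The minimum $y^*=h(x^*)$ is positive.

Positivity can be arranged by adding a constant to the measurement whenever a lower bound on the cost is known.

Let $N=n(n+1)/2$, and let $\operatorname{vec}H\in\mathbb R^N$ list the upper triangular entries of a symmetric matrix $H$. The Newton seeking system of [12] is

$$\dot x=k\phi(v),\qquad \dot v=-K\phi(Hv+\delta_1),\qquad \dot\xi=-K_2\phi(\xi-\delta_2), \tag{1}$$

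where $k,K,K_2>0$, $\xi=\operatorname{vec}H$, and

$$\delta_1=\frac2a\,h(x+aM)M,\qquad \delta_2=\frac1{a^2}\,h(x+aM)S.$$

Here $a>0$ is the amplitude. The dither $M$ and the demodulator $S$ are signals with values in $\mathbb R^n$ and $\mathbb R^N$. The averaged system is

$$\dot x=k\phi(v),\qquad \dot v=-K\langle\phi(Hv+\delta_1)\rangle,\qquad \dot\xi=-K_2\langle\phi(\xi-\delta_2)\rangle. \tag{2}$$

The problem is to determine the dithers for which $(x,v)$ settles in finite time in (2), with the amplitude and gains held fixed.

## 4 Dither design and analysis

### 4.1 Sinusoidal dithers

**Proposition 1.** *Let Assumption 1 hold, let $a>0$, and let $M=(\sin\omega_1t,\dots,\sin\omega_nt)$ with commensurate positive frequencies. Freeze $H$ at an invertible matrix. Then no equilibrium of the $(x,v)$ equations in (2) is finite-time stable.*

*Proof.* An equilibrium has $v=0$. Near it, the distributional divergence of the vector field is $-K\operatorname{tr}(\langle D\phi(Hv+\delta_1)\rangle H)$. Its modulus is at most

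$$C+C\Big\langle\big|(Hv)_1+\tfrac2a h(x+aM)\sin\omega_1t\big|^{-\alpha}\Big\rangle.$$

Since $h\ge y^*>0$, the time derivative of $h(x+aM)\sin\omega_1t$ is bounded away from zero near the zeros of $\sin\omega_1t$. Elsewhere the function itself is bounded away from zero. As $\alpha<1$, the divergence is bounded near the equilibrium.

Suppose the equilibrium is Lyapunov stable. Multiply the field by a smooth cutoff, so that it has compact support and bounded divergence. Solutions starting in a small ball $B$ about the equilibrium are unaffected.

We now use measures on paths, as in [23]. Mollify the field and choose the initial point uniformly in $B$. By Liouville's formula, the state at time $t$ has density at most $\exp(Ct)/\operatorname{vol}B$, uniformly in the mollification. The paths are equi-Lipschitz, so their laws have a weak limit point. This limit is carried by solutions of the unmollified equation and obeys the same density bound. Almost every such solution therefore differs from the equilibrium at every integer time. ∎

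**Remark 1.** With $H=\nabla^2h(x^*)$, this contradicts Lemma 2 of [12], including for the cost simulated there. The proof of that lemma identifies the mean of $|Hv+\delta_1|$ with the modulus of the mean of $Hv+\delta_1$. At the optimum, only the latter vanishes.

### 4.2 Proposed signals and their averaged system

**Assumption 2.**

(a) The distribution of $M$ is invariant under orthogonal maps, $|M|\le1$, and $|M|$ is not almost everywhere constant.

(b) The norm $|S|=\sigma>0$ is constant and $\langle SS^\top\rangle=\sigma^2I/N$. For every polynomial $P$ of degree at most two,

$$\langle P(M)S\rangle=\vartheta\operatorname{vec}\nabla^2P,\qquad \vartheta=\frac{N+q-1}{Nq}.$$

Every dither satisfying (a) has a demodulator satisfying (b). Indeed, each line through the origin meets the support of its distribution in at least three points. Thus $\langle P(M)P'(M)\rangle$ is an inner product on polynomials of degree at most two. There are consequently polynomials $B_1,\dots,B_N$ with

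$$\langle P(M)B_i(M)\rangle=\vartheta(\operatorname{vec}\nabla^2P)_i.$$

Choose $\sigma>N\max_i\sup|B_i(M)|$. Add one phase to the torus and divide its circle into $N$ equal slots. On slot $i$, let $\iota$ run linearly from $-1$ to $1$. Let $S$ be $\pm\sigma$ times the $i$th coordinate vector, with the plus sign when $\iota\le NB_i(M)/\sigma$. The mean of $S_i$ over the new phase is $B_i(M)$, and (b) follows.

To describe the dither near zero, put

$$m(s)=\langle(s+|M|)^{-\alpha}\rangle,\qquad F(s)=\langle\mathbf 1_{\{|M|\le s\}}\rangle .$$

Call the dither *regular* if $d=\lim_{s\downarrow0}\log F(s)/\log s$ exists in $[0,\infty]$. For $0\le b\le1$, we have $\int_0^1s^{\alpha-1}(s+b)^{-\alpha}ds\asymp1+\log(1/b)$. Fubini's theorem gives

$$\text{(C2)}\iff\int_0^1s^{\alpha-1}m(s)\,ds<\infty\iff\int_0^1F(s)\frac{ds}s<\infty. \tag{3}$$

Also $m(s)\ge(2s)^{-\alpha}F(s)$. Hence $d>0$ implies (C2), and $d<\alpha$ implies (C1).

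Assumptions 1 and 2 are in force from now on. Fix any $\kappa\ge\max\{1/\mu,(2q-1)L\}$, and set

$$\mathcal C=\{\operatorname{vec}H:\kappa^{-1}I\le H\le\kappa I\},\qquad \mathcal N=\{\xi:\operatorname{dist}(\xi,\mathcal C)\le 1/(4\kappa)\}.$$

On $\mathcal N$ we have $(2\kappa)^{-1}I\le H\le2\kappa I$. We always take $\xi(0)\in\mathcal N$. Any positive definite $H(0)$ is allowed by taking $\kappa$ large.

Unless stated otherwise, constants are independent of $a$ and of the state. In Lemmas 3 and 4 they are also independent of the gains. We write

$$\beta=a^{1-q},\qquad \epsilon_a=a+a^{q-p}.$$

Assumption 1 gives $|\nabla h|^2\le2Lh$ and $h\ge y^*$, so $\log h$ is globally Lipschitz. For $r\in\{p,q\}$, the matrix

$$Q_r=\nabla^2h+(r-1)\frac{\nabla h\nabla h^\top}{h}$$

is bounded and Lipschitz, and $\nabla^2(h^r)=rh^{r-1}Q_r$. Moreover, $\operatorname{vec}Q_q(x)\in\mathcal C$ for every $x$. Uniformly in $x\in\mathbb R^n$ and $|y|\le1$,

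$$h(x+ay)=h(x)(1+O(a)),\qquad \nabla^2(h^r)(x+ay)=rh(x)^{r-1}\big(Q_r(x)+O(a)\big). \tag{4}$$

We begin with the Hessian filter.

**Lemma 3.** *For small $a$, all $x$ and all $\xi\in\mathcal N$,*

$$\langle\phi(\xi-\delta_2)\rangle=\Lambda(x)\big[\xi-\operatorname{vec}Q_q(x)+O(\epsilon_a)\big],\qquad \Lambda(x)=c_2q\vartheta\Big(\frac{\sigma h(x)}{a^2}\Big)^{q-1}. \tag{5}$$

*Every solution of (2) keeps $\xi$ in $\mathcal N$, and*

$$\operatorname{dist}(\xi(t),\mathcal C)\le\frac{1+\exp(-K_2\Lambda(x^*)t)}{8\kappa}. \tag{6}$$

*Proof.* Let $b=\sigma h(x)/a^2$. Then $|\delta_2|=b(1+O(a))$ and $b\ge c/a^2$. Since $\xi$ is bounded,

$$\phi_r(\xi-\delta_2)=-\phi_r(\delta_2)+D\phi_r(\delta_2)\xi+O(b^{r-2}).$$

Here

$$\phi_r(\delta_2)=a^{-2r}\sigma^{r-1}h(x+aM)^rS,\qquad D\phi_r(\delta_2)=|\delta_2|^{r-1}\Big(I+(r-1)\frac{SS^\top}{\sigma^2}\Big).$$

Expand $h^r$ to second order using (4), and apply Assumption 2(b). This gives

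$$\langle\phi_r(\xi-\delta_2)\rangle=b^{r-1}\Big[\frac{N+r-1}N\,\xi-r\vartheta\operatorname{vec}Q_r(x)+O(a)\Big].$$

For $r=q$ the two coefficients agree. The term with $r=p$ is smaller by the factor $b^{p-q}=O(\epsilon_a)$. This proves (5).

Take $a$ so small that the error in (5) is at most $1/(8\kappa)$. The set $\mathcal C$ is convex and contains $\operatorname{vec}Q_q(x)$. On $\mathcal N\setminus\mathcal C$, the distance $\varrho$ to $\mathcal C$ therefore satisfies

$$\dot\varrho\le-K_2\Lambda(x)\big(\varrho-1/(8\kappa)\big).$$

Invariance and (6) follow from $\Lambda(x)\ge\Lambda(x^*)$. ∎

The next lemma splits the $v$ equation into a potential force and a friction. Define

$$\Gamma(s,x)=\Big\langle\gamma\big(s+\tfrac2ah(x)|M|\big)\Big\rangle.$$

**Lemma 4.** *For small $a$, we have $\langle\phi(u+\delta_1)\rangle=\nabla J(x)+R(u,x)$, with the following properties.*

*(i) The function $J$ is convex and has a unique minimizer $x_a=x^*+O(a^2)$. If $h$ is quadratic, then $x_a=x^*$. With $e=x-x_a$,*

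$$J\asymp\beta(|e|^2+|e|^{2q}),\qquad|\nabla J|\le C\beta(|e|+|e|^{2q-1}).$$

*(ii) We have $R(0,x)=0$ and $|R(u,x)|\le C|u|\Gamma(|u|,x)$. If $\operatorname{vec}H\in\mathcal N$ and $v\neq0$, then*

$$v\cdot R(Hv,x)\asymp|v|\,|R(Hv,x)|\asymp|v|^2\Gamma(|v|,x).$$

*Proof.* Conditionally on $|M|=s>0$, the direction $M/s$ is uniform on the sphere. By the divergence theorem, the conditional mean of $f(x+aM)M/s$ equals $as/n$ times the mean of $\nabla f$ over the ball of radius $as$ about $x$. Taking $f=h^r$ gives $\langle\phi_r(\delta_1)\rangle=\nabla J_r$, where

$$J_r(x)=\frac{2^ra^{1-r}}n\Big\langle|M|^{1+r}\operatorname*{avg}_{|y|\le1}h(x+a|M|y)^r\Big\rangle.$$

Let $J$ be $c_1J_p+c_2J_q$ plus a constant. By (4), for some $b_0>0$ independent of $a$,

$$\nabla^2J=b_0\,\beta\,h^{q-1}\big(Q_q+O(\epsilon_a)\big).$$

Thus $J$ is strongly convex with modulus $c\beta$. Choose the constant so that $J(x_a)=0$ at its minimizer.

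The linear term in the expansion of $\nabla(h^r)$ at $x^*$ has zero ball average. Hence $\nabla J(x^*)=O(\beta a^2)$, and $x_a-x^*=O(a^2)$. If $h$ is quadratic, $J$ is even about $x^*$, so $x_a=x^*$. Integrating $\nabla^2J$ from $x_a$ and using $h\asymp1+|e|^2$ completes (i).

The remainder is $R(u,x)=\langle G(u,\delta_1)\rangle$. Put $\delta^0=\frac2ah(x)M$. The vector $\langle G(u,\delta^0)\rangle$ is fixed by every orthogonal map that fixes $u$, so it equals $\Gamma_0u$ for a scalar $\Gamma_0$. By (4), $|\delta_1-\delta^0|\le Ca|\delta^0|$. Lemma 2 now gives

$$\Gamma_0\asymp\Gamma(|u|,x),\qquad |R(u,x)-\Gamma_0u|\le Ca^p|u|\Gamma(|u|,x).$$

This proves the upper bound. For $u=Hv$, we have $v\cdot u\ge|v|^2/(2\kappa)$, $|u|\asymp|v|$ and $\Gamma(|u|,x)\asymp\Gamma(|v|,x)$. The error is absorbed when $a$ is small. ∎

Fix $a^*\le1$ so that Lemmas 3 and 4 hold for $a\le a^*$. This threshold does not depend on $k,K,K_2$.

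### 4.3 Settling time of the averaged system

Let $a\le a^*$, write $R=R(Hv,x)$, and define the energy

$$W=k\Phi(v)+KJ(x).$$

By Lemma 4,

$$\dot W=-kK\,\phi(v)\cdot R\le-c\,|\phi(v)|\,|R|. \tag{7}$$

All solutions of (2) are therefore bounded and complete, and $(e,v)=0$ is Lyapunov stable. For bounded $e$ and $v\ne0$, we also have

$$\frac d{dt}|v|\le-c|R|+C\beta|e|. \tag{8}$$

To describe the friction, set

$$m_a(s)=\beta+\langle(s+|M|/a)^{-\alpha}\rangle,\qquad\psi(s)=s\,m_a(s),\qquad \psi(0)=0.$$

The function $m_a$ is decreasing, and

$$p\le\frac{s\psi'(s)}{\psi(s)}\le1,\qquad a^\alpha m\le m_a-\beta\le m. \tag{9}$$

For fixed $a$, the functions $m_a$ and $m$ are comparable on $(0,1]$.

We have $\Gamma(s,x)\asymp\langle(s+h|M|/a)^{-\alpha}\rangle+(s+h/a)^{q-1}$. Lemma 4(ii) therefore gives

$$|R|\asymp\psi(|v|)\quad\text{on each bounded set of }(e,v), \tag{10}$$

uniformly in $a$. Globally, with $C_a$ depending on $a$,

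$$c\big(|v|^q+\beta|v|\big)\le|R|\le C_a\big(|v|^p+|v|(1+|v|+|e|^2)^{q-1}\big). \tag{11}$$

Finally, define

$$w(s)=s^{1+p}+\frac{\psi(s)^2}\beta,\qquad \tau(s)=\frac{w(s)}{s^p\psi(s)}=\frac1{m_a(s)}+\frac{s^\alpha m_a(s)}\beta.$$

Up to a constant, $\tau(s)$ will bound the time needed to lose a fixed fraction of the energy $w(s)$. Its first term dominates when the friction is weak and the state oscillates. Its second dominates when the friction is strong and the state creeps. These two terms produce (C1) and (C2).

**Lemma 5.**

*(i) There is a time $T_a$ after which $W\le w(1)$ along every solution of (2).*

*(ii) Suppose that $(e,v)$ stays in a bounded set $\mathcal B$ and $W(t_0)\le w(s_0)$. For $0\le s_1<s_0$, we have $W(t)\le w(s_1)$ whenever*

$$t-t_0\ge C\int_{s_1/2}^{s_0}\tau(s)\frac{ds}s.$$

*The constant depends on $\mathcal B$ but not on $a$.*

*Proof.* Convexity gives $e\cdot\nabla J\ge J$, and $\Phi(v)\le|v||\phi(v)|$. Therefore

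$$\frac d{dt}(e\cdot v)\le-W+E,\qquad E=2k|v||\phi(v)|+K|e||R|.$$

Consider a time interval on which $w/4\le W\le w$. Suppose that, for some number $\tau$, the following hold at each instant:

- (A) $|e||v|\le C\tau w$.
- (B) Either $E\le w/8$, or both $|e|\le C\tau|\phi(v)|$ and $|v|\le C\tau|R|$.

By (B) and (7), $E\le w/8-C\tau\dot W$. Thus

$$\frac d{dt}(e\cdot v)\le-\frac w8-C\tau\dot W.$$

Integrating and using (A) shows that the interval has length at most $C\tau$. We verify (A) and (B) in the two cases.

*Proof of (ii).* Take $w=w(s)$ and $\tau=\tau(s)$, and let $\nu=w^{1/(1+p)}\ge s$. Since $\psi(s)\le\sqrt{\beta w}$,

$$|e|\le C\sqrt{w/\beta}\le C\tau s^p,\qquad|v|\le C\nu.$$

This gives (A). If $|v|\le\eta s$ with $\eta\le1$, then (9) and (10) yield

$$E\le C\eta s^{1+p}+C\tau s^p\eta^p\psi(s)\le C\eta^pw.$$

Fix $\eta$ so that this is at most $w/8$. If $|v|>\eta s$, then $|e|\le C\tau|\phi(v)|$, and

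$$\frac{|v|}{|R|}\le\frac C{m_a(\nu)}=\frac{Cw}{\nu^p\psi(\nu)}\le C\tau.$$

So (B) holds.

By (9), $w(s/2)\ge w(s)/4$, and $\tau$ varies by a bounded factor on $[s/2,s]$. The passage from $w(s)$ to $w(s/2)$ thus takes at most $C\int_{s/2}^s\tau(s')\,ds'/s'$. Summing over $s=2^{-i}s_0>s_1$ proves (ii).

*Proof of (i).* Here constants may depend on $a$. For $w\ge1$, take $\ell=w^{1/(2q)}$ and $\tau=\ell^{1-q}$. Then $|e|\le C\ell$ and $|v|\le Cw^{1/(1+q)}\le C\ell^q$, which gives (A).

If $|v|\le\eta\ell$, then (11) gives $|R|\le C\eta^p\ell^{2q-1}$. Hence $E\le C\eta^pw\le w/8$ for a small fixed $\eta$. If $|v|>\eta\ell$, then

$$|e|\le C\tau\ell^q\le C\tau|\phi(v)|,\qquad |v|/|R|\le C|v|^{1-q}\le C\tau.$$

So (B) holds. The resulting times for $w=4^iw(1)$, $i\ge1$, form a convergent geometric series. ∎

The next lemma shows that neither term of $\tau$ can be ignored.

**Lemma 6.** *Fix $a\le a^*$.*

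*(i) If (C1) fails, no solution of (2) with $W(0)>0$ reaches $W=0$. This remains true if $H(t)$ is an arbitrary continuous matrix function.*

*(ii) If the dither is regular and (C2) fails, every solution with $v(0)=0$ and sufficiently small $e(0)\neq0$ has $e(t)\ne0$ for all $t$.*

*Proof.* Constants may depend on $a$.

(i) Suppose that $W$ first vanishes at $t_1$. On $[0,t_1]$, the state and $H$ are bounded. The upper bound in Lemma 4(ii) gives $|R|\le C\psi(|v|)$. The function $\nu=W^{1/(1+p)}$ satisfies $|v|\le C\nu$, so the identity in (7) yields

$$|\dot\nu|\le C\psi(\nu). \tag{12}$$

Thus $\int_0^{\nu(0)}ds/\psi(s)\le Ct_1$, which implies (C1).

(ii) By (3), failure of (C2) forces $d=0$. Consequently,

$$\frac{\psi(s)^2}{s^{1+p}}=s^\alpha m_a(s)^2\ge c\,s^{-\alpha}F(s)^2\longrightarrow\infty\qquad(s\downarrow0). \tag{13}$$

By (8) and (10), we can fix $A$ so large that, near the equilibrium, $\frac d{dt}|v|\le-c\psi(|v|)$ whenever $\psi(|v|)=A|e|>0$. At such a point, (9) gives

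$$\frac d{dt}\big(\psi(|v|)-A|e|\big)\le-c\frac{\psi(|v|)^2}{|v|}+CA|v|^p.$$

This is negative for small $|v|$, by (13). Lyapunov stability keeps $|v|$ small. Hence $\psi(|v|)<A|e|$ for as long as $e\ne0$.

Suppose that $e$ first vanishes at $t_1$, and put $s(t)=\psi^{-1}(A|e(t)|)\ge|v(t)|$. Then $|\frac d{dt}\psi(s)|\le Cs^p$. By (9) and (3),

$$Ct_1\ge\int_0^{s(0)}\frac{\psi'(s)}{s^p}\,ds\ge p\int_0^{s(0)}s^{\alpha-1}m_a(s)\,ds=\infty,$$

a contradiction. ∎

**Remark 2.** Lemmas 4 and 6(i) do not use the demodulator $S$. For $n=1$, a sinusoid satisfies Assumption 2(a) and has bounded $m$, so (C1) fails. For small $a$, the conclusion of Lemma 3 of [12], where the Hessian filter is active, therefore also fails for all gains.

### 4.4 The Newton seeking system

The lemmas combine into the main result. We apply Definitions 1 and 2 with $z=(x-x_a,v)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $a\le a^*$, and let $k,K,K_2>0$ be arbitrary. Every solution of (2) with $\xi(0)\in\mathcal N$ keeps $H$ positive definite and satisfies*

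$$z(t)\to0,\qquad\limsup_{t\to\infty}|H(t)-\nabla^2h(x^*)|=O(\epsilon_a).$$

*For a regular dither, the following are equivalent.*

*(a) Conditions (C1) and (C2) hold.*

*(b) The point $z=0$ is globally fixed-time stable for the averaged system (2).*

*(c) The point $z=0$ is finite-time stable for (2).*

*(d) The point $z=0$ is semi-globally practically fixed-time stable for the seeking system (1).*

*Without regularity, (a) still implies (b)–(d), and each of (b)–(d) implies (C1).*

*Proof.* Positivity is part of Lemma 3. Convergence of $z$ follows from Lemma 5 with $s_1>0$. The bound on $H$ then follows from (5) and $Q_q(x_a)=\nabla^2h(x^*)+O(a^2)$.

By (3) and (9), condition (a) is equivalent to $\int_0^1\tau(s)\,ds/s<\infty$. Apply Lemma 5(i), and then Lemma 5(ii) with $\mathcal B=\{W\le w(1)\}$, $s_0=1$ and $s_1=0$. This gives (b), which implies (c).

Assume (b), with settling time $T>0$. By (7), there is $\rho\in\mathcal K_\infty$ such that $|z(t)|\le\rho(|z(0)|)$ along (2). It suffices to treat $\zeta\le\Delta$. Let $\mathcal D=\{|z|\le\Delta\}\times\mathcal N$.

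By Lemma 1, for large $\omega$ and every initial phase, each solution of (1) from $\mathcal D$ is as close as we wish on $[0,2T]$ to a solution of (2) from $\mathcal D$. It therefore satisfies both bounds of Definition 2 on this interval. By (6), it also lies in $\mathcal D$ at time $T$. Restarting at $T,2T,\dots$ proves (d).

For the converses, take an initial state with $v(0)=0$ and small $e(0)\ne0$. Under (c), an averaged solution from this state reaches $z=0$. Under (d), the same conclusion follows from Lemma 1 by taking $\zeta_i\to0$ and $\omega_i\to\infty$. Lemma 6 then gives (C1), and it gives (C2) if the dither is regular. ∎

The settling time in Theorem 1 may depend on the cost. For the quadratic costs of [12], a small amplitude removes this dependence. Define

$$\lambda=\frac{2q\,\langle|M|^{q+1}\rangle}{(n+q-1)\langle|M|^{q-1}\rangle},\qquad T_0=\frac{2q-1}{k\lambda}\Big(\frac1{c_1\alpha_1}+\frac1{c_2|\alpha_2|}\Big).$$

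**Theorem 2.** *Let Assumptions 1 and 2 hold, with $h$ quadratic and a regular dither satisfying $0<d<\alpha_1$. Fix any gains and any $\Delta>0$. For all sufficiently small $a$, every solution of (2) with $|z(0)|\le\Delta$ and $\xi(0)\in\mathcal N$ satisfies*

$$x(t)=x^*,\qquad v(t)=0\qquad(t\ge T_0).$$

*For such an $a$, any $\zeta>0$ and all sufficiently large $\omega$, the solutions of (1) from the same initial set satisfy $|z(t)|\le\zeta$ for $t\ge T_0$.*

*Proof.* Fix a small $\epsilon>0$. All $o(1)$ terms refer to $a\to0$ and are uniform over the solutions considered.

We have $c\beta|e|^2\le W(0)\le C\beta$, so $e$ is bounded independently of $a$. By (8) and (11), so is $v$, and hence so is $\dot x$. Since $\Lambda(x^*)\to\infty$, equation (5) gives $H=Q_q(x)+o(1)$ for $t\ge\epsilon$.

For bounded $u$ and $x$,

$$a(u+\delta_1)=2h(x)M+a\big(u+2MM^\top\nabla h(x)\big)+O(a^2).$$

Expand the $C^1$ function $\phi_q$ at $2h(x)M$, and average using rotation invariance. The contribution of $\phi_p$ is $O(1)$, by Hölder continuity and $\langle\phi_p(M)\rangle=0$. We obtain

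$$\langle\phi(u+\delta_1)\rangle=\beta\big[\chi(x)(u+\lambda\nabla h(x))+o(1)\big],\qquad \chi=c_2(2h)^{q-1}\frac{n+q-1}n\langle|M|^{q-1}\rangle.$$

Let $\bar v=-\lambda Q_q^{-1}\nabla h$. Its time derivative is bounded, so for $t\ge\epsilon$,

$$\frac d{dt}(v-\bar v)=-K\beta\big[\chi Q_q(v-\bar v)+o(1)\big].$$

Hence $v=\bar v+o(1)$ for $t\ge2\epsilon$.

Since $h$ is quadratic,

$$Q_qe=\Big(1+2(q-1)\frac{h-y^*}h\Big)\nabla h.$$

Thus $\bar v$ points along $-e$, with $\lambda|e|/(2q-1)\le|\bar v|\le\lambda|e|$. While $t\ge2\epsilon$ and $|e|\ge\epsilon$,

$$\frac d{dt}|e|\le-(1-o(1))\,k\,\Big|\phi\Big(\frac{\lambda e}{2q-1}\Big)\Big|.$$

Therefore $|e|\le\epsilon$ and $|v|\le C\epsilon$ at some time $t_0\le2\epsilon+T_1+o(1)$, where

$$T_1=\frac{2q-1}{k\lambda}\int_0^\infty\frac{ds}{c_1s^p+c_2s^q}<T_0.$$

At that time, $W\le C(\epsilon^{1+p}+\beta\epsilon^2)\le w(C\epsilon)$. By Lemma 5(ii) and (9), the remaining time to $W=0$ is at most

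$$C\int_0^1\frac{ds}{s\,m_a(s)}+C\epsilon^\alpha+\frac C\beta\int_0^1s^{\alpha-1}m(s)\,ds.$$

The last term tends to zero because $d>0$. For the first, choose $b\in(0,\alpha-d)$. Then $m_a(s)\ge\max\{\beta,ca^\alpha s^{-b}\}$ on $(0,1]$. Splitting the integral at $s=a^{1/b}$ bounds it by

$$Ca^{1-\alpha}+C\beta^{-1}\log(1/a)=o(1).$$

The total time is at most $T_1+2\epsilon+C\epsilon^\alpha+o(1)$. It is less than $T_0$ if first $\epsilon$ and then $a$ are chosen small. The statement for (1) follows from the restart argument in Theorem 1. ∎

## 5 Examples

Let $\Theta$ be a signal uniformly distributed on the unit sphere. For $n=2$, take $\Theta=(\cos\theta_1,\sin\theta_1)$. In higher dimensions, use $\Theta_n=(\sqrt{1-Z^2}\,\Theta_{n-1},Z)$ recursively. Here $Z$ is a triangle wave in a new phase, passed through the quantile function of one coordinate of the sphere. For $n=1$, omit $\Theta$ below. The phase $\theta_0$ is separate from those of $\Theta$.

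**Powers of a sine.** For $j>0$, let

$$M=\operatorname{sgn}(\sin\theta_0)\,|\sin\theta_0|^j\,\Theta.$$

Then $F(s)\asymp s^{1/j}$, so $d=1/j$ and (C2) holds. For a fixed averaged solution with $W(0)>0$, Lemma 5 and (12) give matching bounds on the convergence time.

| Order of the zero | Order of $m(s)$ as $s\to0$ | Time to reach $W\le\epsilon$ as $\epsilon\to0$ |
|---|---|---|
| $j\alpha_1<1$ | $1$ | $\asymp\log(1/\epsilon)$ |
| $j\alpha_1=1$ | $\log(1/s)$ | $\asymp\log\log(1/\epsilon)$ |
| $j\alpha_1>1$ | $s^{1/j-\alpha_1}$ | bounded |

**Flat zeros and pauses.** Replace $|\sin\theta_0|^j$ by $\exp(-|\sin\theta_0|^{-b})$, with $b>0$. Then $d=0$ and (C1) holds, while (C2) holds exactly when $b<1$. Finite-time stability is thus lost again when the zeros become too flat. It is also lost for any dither satisfying Assumption 2 that rests at zero for a positive fraction of the time.

**The example of [12].** There $n=2$, $\alpha_1=1/2$, $\alpha_2=-1$, and the cost is quadratic with $y^*=1$. The threshold is $j>2$. The trigonometric polynomial

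$$M(t)=\sin^3(\omega t)\,\big(\cos\sqrt2\,\omega t,\ \sin\sqrt2\,\omega t\big),$$

with the demodulator of Section 4.2, satisfies the hypotheses of both theorems. It has $\lambda=256/315$, so

$$T_0=\frac{945}{256\,k}\Big(\frac1{c_1}+\frac1{c_2}\Big).$$

## 6 Conclusion

Finite-time stability of the averaged Newton seeking system depends on the time the dither spends near zero. Sinusoids spend too little, and dithers with pauses spend too much. For regular rotation-invariant dithers of small amplitude, (C1) and (C2) describe the admissible range exactly. Within it, the averaged variables $(x,v)$ settle globally in fixed time for all gains, and the seeking system has the corresponding practical property. We have not determined whether regularity is needed for the necessity of (C2), or what the criterion is without rotation invariance.

## Appendix

*Proof of Lemma 1.* Choose a ball whose interior contains the closure of all the averaged trajectories on $[0,T]$. Stop each solution at time $T$ or when it first reaches the boundary, and extend it as a constant. The stopped paths are equi-Lipschitz. Along a subsequence, they converge uniformly and their stopping times converge to some $t^*\le T$.

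Approximate the limit path by step functions and apply Weyl's theorem on each step. Uniform continuity of $f$ on bounded sets shows that the limit solves the averaged equation on $[0,t^*]$. It therefore stays away from the boundary. So, for large indices in the subsequence, the solutions do not reach the boundary, and $t^*=T$. ∎

*Proof of Lemma 2.* It suffices to treat $\phi_r$ for $r\in\{p,q\}$. The matrix $D\phi_r(y)$ is symmetric, with eigenvalues among $|y|^{r-1}$ and $r|y|^{r-1}$. Also,

$$\int_0^1|\delta+tu|^{r-1}dt\asymp(|u|+|\delta|)^{r-1}.$$

This is immediate when $|\delta|\ge2|u|$. Otherwise it follows from $|u||t-t_0|\le|\delta+tu|\le3|u|$, where $t_0$ minimizes $|\delta+tu|$ on $[0,1]$. Integrating $D\phi_r$ along the segment proves the first claim.

For the second claim, suppose first that $|u|\le|\delta|/4$. All points $\delta+s(\delta'-\delta)+tu$, with $s,t\in[0,1]$, have norm comparable to $|\delta|$. The mixed difference is therefore at most

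$$C|\delta|^{r-2}|\delta'-\delta||u|\le C\epsilon|u||\delta|^{r-1}.$$

If $|u|>|\delta|/4$, write it as

$$[\phi_r(\delta'+u)-\phi_r(\delta+u)]-[\phi_r(\delta')-\phi_r(\delta)].$$

Since $|\delta'-\delta|\le4\epsilon|u|$, the first claim bounds each bracket by $C\epsilon^{\min(r,1)}|u|^r$. In this case $|u|^r\asymp|u|(|u|+|\delta|)^{r-1}$, as required. ∎
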